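# The Ill-Posed Merton Problem Under a Large Risk Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cap $L$ on the dollar amount held in risky assets keeps an infinite-horizon consumption–investment problem finite even when its unconstrained value is infinite. This paper finds what the investor does in that case as $L\to\infty$. For every nonnegative, nondecreasing, concave utility of consumption and wealth with infinite unconstrained value, the optimal portfolio weights converge on bounded time intervals to a limit that does not depend on the utility. With zero interest, discount rate $\delta>0$ and one Black–Scholes stock with drift $\mu>0$, the limit is $\mu/\sigma^2+2\delta/\mu$. The result extends to nondegenerate incomplete markets driven by a factor on a torus of any dimension, provided some power utility is ill-posed in that market. Under the same assumptions we find the order of growth of the value for every such utility. For an ill-posed power utility the value is asymptotic to a multiple of a power of $L$ or, at the critical risk aversion, to an explicit multiple of a power of $\log L$.

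## 1 Introduction

An investor who is patient and not very risk averse can obtain infinite expected utility in the model of Merton (1971). With zero interest, discount rate $\delta$, relative risk aversion $R<1$ and $\kappa=\mu^2/(2\sigma^2)$, this happens exactly when the condition

$$\delta>\frac{(1-R)\kappa}{R}\tag{1}$$

fails. The model then gives no portfolio advice.

Tian and Zhu (2020) study a retiree who faces a *risk capacity constraint*: the dollar amount in the stock may not exceed a constant $L$. They impose (1) as their Assumption A. Their problem, however, does not need it. Expected wealth grows at most linearly under a dollar cap, so the value is finite for every $\delta>0$ and every $L$. This suggests a question. When the unconstrained value is infinite, what does the constrained investor do as the capacity becomes large?

One might expect Merton's weight $\mu/(R\sigma^2)$, which is optimal without the constraint for every finite horizon. We show that for $0<R<1$ the weight converges instead to

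$$\min\left\{\frac{\mu}{R\sigma^2},\ \frac{\mu}{\sigma^2}+\frac{2\delta}{\mu}\right\}.\tag{2}$$

Once (1) fails, risk aversion drops out of the answer.

Formula (2) is a special case of three results. They allow several assets, a cone constraint, and unhedgeable factors that move on a torus. They assume zero interest, nondegenerate noise, and a critical power $\gamma\in(0,1)$ at which power utility becomes ill-posed. Utility may be any nonnegative, nondecreasing, concave function of consumption and wealth.

First, all investors with infinite unconstrained value hold the same portfolio in the limit (Proposition 3). It is the long-run optimal portfolio for risk aversion $1-\gamma$, including its hedging demand. The utility need not be smooth, separable or asymptotic to a power.

Second, the constrained value is comparable to the value of a deterministic allocation problem in which the market appears only through $\gamma$ (Proposition 2). The comparison constants do not depend on the utility.

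Third, for power utility with $1-R>\gamma$ the value is asymptotic to a multiple of $L^{1-R-\gamma}$. For $1-R=\gamma$ it grows like $\log L$ if wealth gives utility and like $(\log L)^R$ if only consumption does, with explicit constants (Proposition 4).

Earlier work locates the boundary of well-posedness and solves the problem on its finite side. See Karatzas, Lehoczky, Sethi and Shreve (1986) and Herdegen, Hobson and Jerome (2021) for constant coefficients, Arun (2012) for a drawdown constraint, and Gutekunst, Herdegen and Hobson (2025) for factor models. For borrowing constraints, including the dollar cap, Tian and Zhu (2022) extend the smoothness theorem of Zariphopoulou (1994) to utilities of consumption and wealth. They again assume a finite unconstrained value.

The closest results on the infinite side come from insurance. The reinsurance models of Højgaard and Taksar (1998, 1999) are, in effect, the capacity problem with one Black–Scholes stock and linear utility. Their explicit solutions have the exponent $\delta/(\delta+\kappa)$ and the second weight in (2) at low reserves. Browne (1997) finds a policy of the same kind when maximizing the discounted reward for reaching a goal. In the constant-coefficient model, then, the limiting policy itself is known. We are not aware of an earlier result showing that it is selected by every ill-posed utility, or of any version for incomplete markets.

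Our tools include the ergodic equation of risk-sensitive investment (Fleming and Sheu, 1999) and the change of measure used by Guasoni and Robertson (2012). The step from convergence of wealth ratios to convergence of portfolios follows the turnpike theory of Guasoni, Kardaras, Robertson and Xing (2014). In a turnpike theorem the limiting power is inherited from the utility at large wealth. Here it is fixed by the market and the discount rate.

Section 2 sets up the problem. Sections 3 and 4 treat the value and the portfolio for general utility, and Section 5 treats power utility. Section 6 returns to the retiree, and Section 7 concludes. Proofs are in Appendices A and B.

## 2 The Portfolio Choice Problem

### 2.1 The market

The bond is the numeraire. There are $n$ stocks and a factor $Y$ on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. The filtration is generated by an $(n+d)$-dimensional Brownian motion $B$, and

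$$\frac{dS^i_t}{S^i_t}=\mu_i(Y_t)\,dt+\sigma_i(Y_t)\,dB_t,\qquad dY_t=b(Y_t)\,dt+a(Y_t)\,dB_t .$$

The coefficients are smooth. At every $y$, the $n+d$ rows of $\sigma(y)$ and $a(y)$ are linearly independent. Thus stocks and factors may be correlated, but not perfectly. We write $\mathcal L$ for the generator of $Y$. The case $d=0$ is the Black–Scholes market.

### 2.2 The investor

The investor discounts at rate $\delta>0$ and receives utility at rate $f(c,w)$ from consumption $c$ and wealth $w$. The function $f:[0,\infty)^2\to[0,\infty)$ is continuous, concave and nondecreasing in each variable, with $f(0,0)=0$ and $f\not\equiv0$. The main example is the CRRA utility

$$f(c,w)=\frac{\alpha c^p+\beta w^p}{p},\qquad p=1-R\in(0,1),\quad \alpha,\beta\ge0,\quad\alpha+\beta>0.\tag{3}$$

### 2.3 The capacity and the value function

Fix a closed convex cone $\Gamma\subseteq\mathbb R^n$ and a norm $\|\cdot\|$ on $\mathbb R^n$. A strategy consists of progressively measurable dollar holdings $X$ and consumption $c\ge0$, with $|X|^2+c$ locally integrable in time. It is admissible for the capacity $L\in(0,\infty]$ if

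$$X_t\in\Gamma,\qquad\|X_t\|\le L,\qquad W_t\ge0,$$

where $dW_t=X_t^\top(\mu\,dt+\sigma\,dB_t)-c_t\,dt$. Given $W_0=w$ and $Y_0=y$, let

$$J(X,c)=\mathbb E\int_0^\infty e^{-\delta t}f(c_t,W_t)\,dt,\qquad V_L(w,y)=\sup J(X,c),$$

the supremum being over admissible strategies. We call $f$ *ill-posed* if $V_\infty=\infty$. The market and constraint of Tian and Zhu (2020) correspond to $n=1$, $d=0$ and $\Gamma=[0,\infty)$.

We use the dynamic programming principle in the following form. For $L<\infty$, every admissible strategy and every stopping time $\tau$,

$$J(X,c)\le\mathbb E\left[\int_0^\tau e^{-\delta t}f(c_t,W_t)\,dt+e^{-\delta\tau}V_L(W_\tau,Y_\tau)\right]\le V_L(w,y).\tag{4}$$

Terms discounted by $e^{-\delta\tau}$ are zero on $\{\tau=\infty\}$. See Fleming and Soner (2006), and El Karoui and Tan (2013) for a treatment that needs no regularity of the value function.

### 2.4 The critical power

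For $q\in(0,1)$, consider the equation

$$\mathcal L\phi+q\max_{\pi\in\Gamma}\left\{\pi^\top(\mu\phi+\sigma a^\top\nabla\phi)-\frac{1-q}{2}|\sigma^\top\pi|^2\phi\right\}=\Lambda(q)\phi.\tag{5}$$

It has a positive solution $\phi\in C^2(\mathbb T)$ for exactly one constant $\Lambda(q)$, which is the maximal growth rate of $\mathbb E W_t^q$ without a cap. Appendix B recalls the proof.

**Assumption B.** There is $\gamma\in(0,1)$ with $\Lambda(\gamma)=\delta$.

**Proposition 1.** *Assumption B holds if and only if some utility of the form (3) is ill-posed, and $\gamma$ is then unique. It holds for every $\delta>0$ if some $\pi_0\in\Gamma$ satisfies $\pi_0^\top\mu(y)>0$ for all $y$.*

**Proof:** See Appendix B. □

Assumption B is in force from now on. Let $\phi$ solve (5) at $q=\gamma$, with $\max\phi=1$, and let $\hat\pi(y)$ be the maximizer. If $\Gamma=\mathbb R^n$, then

$$\hat\pi=\frac1{1-\gamma}(\sigma\sigma^\top)^{-1}\left(\mu+\sigma a^\top\nabla\log\phi\right).$$

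Put $h(w,y)=w^\gamma\phi(y)$. Let $\hat W$ be the wealth obtained from $w$ by holding the weights $\hat\pi(Y_t)$ and consuming nothing. None of these objects depends on $f$ or on the norm.

## 3 Growth of the Value Function

For $L\ge1$ let $k_L=\lfloor\log L\rfloor$ and

$$N(L)=\max\left\{\sum_{k=0}^{k_L}e^{-\gamma k}f(s_ke^k,e^k):\ s_k\ge0,\ \sum_k s_k\le1\right\}.$$

**Proposition 2.** *Under Assumption B there is a constant $C$, independent of $f$, $L\ge1$ and $y$, such that*

$$C^{-1}N(L)\le V_L(1,y)\le CN(L).$$

*Moreover, $V_L\uparrow V_\infty$ as $L\to\infty$.*

**Proof:** See Appendix A. □

The weight $e^{-\gamma k}$ is the order of the best discounted probability of reaching wealth $e^k$. The number $s_k$ is the share of the initial stake that the investor consumes at that level. The capacity cuts the sum off near wealth $L$.

By Proposition 2 and concavity in $w$, ill-posedness does not depend on the initial state. For the utility (3), Hölder's inequality and its equality case give

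$$N(L)=\frac\alpha p\left(\sum_{k=0}^{k_L}e^{(p-\gamma)k/R}\right)^R+\frac\beta p\sum_{k=0}^{k_L}e^{(p-\gamma)k}.\tag{6}$$

Hence (3) is ill-posed exactly when $p\ge\gamma$.

## 4 The Limiting Portfolio

Fix an initial state $(w,y)$ with $w>0$. A family $(X^L,c^L)$, admissible for the capacity $L$ and with wealth $W^L$, is *asymptotically optimal* if $J(X^L,c^L)/V_L(w,y)\to1$ as $L\to\infty$. Optimal strategies are a special case. The following is our main result.

**Proposition 3.** *Suppose Assumption B holds and $f$ is ill-posed. Let $L\to\infty$.*

*(a) For any fixed $y_0$, uniformly on compact subsets of $(0,\infty)\times\mathbb T$,*

$$\frac{V_L(w,y)}{V_L(1,y_0)}\longrightarrow w^\gamma\,\frac{\phi(y)}{\phi(y_0)}.$$

*(b) For every asymptotically optimal family and every $T<\infty$,*

$$\int_0^T\left|\frac{X^L_t}{W^L_t}-\hat\pi(Y_t)\right|^2dt+\int_0^T\frac{c^L_t}{W^L_t}\,dt+\sup_{t\le T}\left|\frac{W^L_t}{\hat W_t}-1\right|\longrightarrow0$$

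*in probability, with the convention $0/0=0$.*

**Proof:** See Appendix A. □

The intuition is that the utility collected below any fixed wealth level stays bounded while the value diverges. At moderate wealth the investor therefore cares only about the discounted chance of becoming rich. The limit $e^{-\delta t}h(w,Y_t)$ is a power forward performance process of the kind constructed by Liang and Zariphopoulou (2017). Here the power form is a conclusion rather than an assumption.

The main difficulty is that the investor can influence the state of the factor in which he becomes rich. The proof shows that, from far below the capacity, this influence has no value. It combines a Harnack inequality that is uniform in $L$ with a coupling argument.

**Remark.** The proof allows the utility to vary with $L$, provided $V_L(1,y)/f_L(1,1)\to\infty$. For example, the limit is unchanged if an ill-posed $f$ is also truncated to $\min(f,M_L)$, with $M_L\to\infty$ at any speed.

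## 5 Asymptotics for CRRA Utility

Let $\theta=\gamma\sigma^\top\hat\pi+a^\top\nabla\log\phi$. Write $\langle\cdot\rangle$ for the average under the invariant law of the diffusion on $\mathbb T$ with generator $\hat{\mathcal L}=\mathcal L+(a\theta)^\top\nabla$. Put

$$\nu=\frac{\delta+\frac12\langle|\theta|^2\rangle}{\gamma}>0,\qquad T_L=\frac{\log L}{\nu}.$$

**Proposition 4.** *Suppose Assumption B holds and $f$ is given by (3). Fix $w>0$ and $y$, and let $L\to\infty$.*

*(a) If $p>\gamma$, there is $K_*\in(0,\infty)$, independent of $(w,y)$, such that*

$$V_L(w,y)\sim K_*\,L^{p-\gamma}\,w^\gamma\phi(y).$$

*(b) If $p=\gamma$, then*

$$V_L(w,y)\sim\frac{w^\gamma\phi(y)}{\gamma}\left[\beta\langle\phi^{-1}\rangle T_L+\alpha\left(\langle\phi^{-1/R}\rangle T_L\right)^R\right].$$

**Proof:** See Appendix A. □

In the critical case the capacity acts as a planning horizon of length $T_L$, and the leading term does not depend on the norm that defines the constraint. We have no closed form for $K_*$.

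## 6 Application to the Retirement Portfolio

Take $n=1$, $d=0$, $\Gamma=[0,\infty)$ and $\mu>0$. For a retiree, $\delta$ is the sum of the subjective discount rate and the mortality rate. Then $\phi=1$ and $\Lambda(q)=q\kappa/(1-q)$, so

$$\gamma=\frac{\delta}{\delta+\kappa},\qquad\hat\pi=\frac\mu{\sigma^2}+\frac{2\delta}\mu,\qquad\nu=\frac{(\delta+\kappa)^2}{\kappa}.$$

**Corollary 1.** *In this market, let $f$ be given by (3) and let $\delta>0$. For every asymptotically optimal family and every $T<\infty$, the $L^2[0,T]$ distance between $X^L/W^L$ and the constant (2) tends to zero in probability.*

**Proof:** See Appendix A. □

For example, let $\mu=0.1$, $\sigma=0.3$ and $\delta=0.05$. Every investor with $R\le10/19$ has limiting weight $19/9\approx2.11$. Merton's formula gives $2.22$ at $R=1/2$ and $4.44$ at $R=1/4$.

The corollary has three implications. First, in the ill-posed range the limiting weight increases with the mortality rate, whereas Merton's weight does not depend on it. Second, truncating the horizon and truncating the dollar position select different portfolios when $p>\gamma$. Third, the limiting consumption rate in the ill-posed range is zero, even when $\beta=0$. The limit therefore describes behavior before wealth becomes large. It need not be a good strategy if followed forever.

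There is also a formal check against the solution of Problem (A) in Tian and Zhu (2020). They write wealth in the unconstrained region as a linear combination of $c$ and $c^{\omega^+}$, where $\omega^+=R(\kappa+\delta)/\kappa$. Condition (1) says that $\omega^+>1$. If $\omega^+<1$, the second term dominates at low wealth, and their investment rule gives the weight $\mu\omega^+/(R\sigma^2)=\hat\pi$.

## 7 Conclusion

A risk capacity constraint gives an ill-posed Merton problem a finite value. In the markets considered here, letting the capacity grow selects one portfolio for all ill-posed utilities in our class. The utility governs how fast the value diverges, while the market and the discount rate govern the limiting portfolio. The proofs use the compactness of the factor space and the nondegeneracy of the noise. They do not cover unbounded or perfectly hedgeable factors.

## Appendix A. Proofs

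Throughout, $C$ denotes a positive constant that may change from line to line. It depends on the market, $\Gamma$, the norm and $\delta$, but never on $f$, $L$, the initial state or the strategy. Write

$$F(v)=f(v,v),\qquad\tau_v=\inf\{t:W_t\ge v\},\qquad\ell=\frac1{1+\max\|\hat\pi\|}.$$

Let $\hat\tau_v$ be the corresponding hitting time for $\hat W$. The assumptions on $f$ give $F(v)>0$ for $v>0$ and

$$f(sc,sx)\ge sf(c,x)\quad(0\le s\le1),\qquad f(c,x)\le F(v)\left(1+\frac{c+x}v\right).\tag{A-1}$$

Wealth is a nonnegative supermartingale under a locally equivalent martingale measure, so zero wealth is absorbing. The function $V_L(\cdot,y)$ is concave and nondecreasing, and it vanishes at zero.

The functions $\hat\pi$ and $\theta$ are Lipschitz. We use three standard facts about the uniformly elliptic diffusions on $\mathbb T$ generated by $\mathcal L$ and $\hat{\mathcal L}$:

- Their transition densities lie between two positive constants for $t\in[1/2,1]$.
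- Time averages of continuous functions converge almost surely to their invariant means.
- The Poisson equation with centered Lipschitz data has a $C^2$ solution.

**A change of measure.** By (5) and Itô's formula,

$$D_t=e^{-\delta t}\,\frac{h(\hat W_t,Y_t)}{h(w,y)}$$

is the stochastic exponential of $\int\theta(Y)^\top dB$. Define $Q$ on each $\mathcal F_T$ by the density $D_T$, and let $\hat B=B-\int\theta\,dt$. Under $Q$, the process $\hat B$ is a Brownian motion and $Y$ has generator $\hat{\mathcal L}$. Long-run statements under $Q$ refer to the law of the diffusion $(\hat W,Y)$. Since $\log D=\int\theta^\top d\hat B+\frac12\int|\theta|^2dt$,

$$t^{-1}\log\hat W_t\to\nu>0\qquad Q\text{-a.s.}\tag{A-2}$$

For an admissible strategy put $Z=W/\hat W$. Before ruin, put $\pi=X/W$, $\xi=c/W$ and $\eta=\sigma^\top(\pi-\hat\pi)$. Let

$$\zeta=\mu+\sigma a^\top\nabla\log\phi-(1-\gamma)\sigma\sigma^\top\hat\pi .$$

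The first-order conditions in (5) are $\hat\pi^\top\zeta=0$ and $\pi^\top\zeta\le0$ for $\pi\in\Gamma$. Itô's formula gives

$$dZ=Z\left[\eta^\top d\hat B-(\xi-\pi^\top\zeta)\,dt\right],\qquad dZ^\gamma=\gamma Z^\gamma\left[\eta^\top d\hat B-\Delta\,dt\right],\tag{A-3}$$

where $\Delta=\xi-\pi^\top\zeta+\frac{1-\gamma}2|\eta|^2$ is a sum of three nonnegative terms. Localization and Fatou's lemma show that, for bounded stopping times $\tau$,

$$\mathbb E^Q\left[Z_\tau+\int_0^\tau\frac{c_t}{\hat W_t}dt\right]\le1,\qquad\mathbb E^Q\left[Z_\tau^\gamma+\gamma\int_0^\tau Z_t^\gamma\Delta_t\,dt\right]\le1.\tag{A-4}$$

For nonnegative $\mathcal F_\tau$-measurable $G$, the definition of $Q$ gives

$$\mathbb E\left[e^{-\delta\tau}h(W_\tau,Y_\tau)G\right]=h(w,y)\,\mathbb E^Q\left[Z_\tau^\gamma G\right].\tag{A-5}$$

Finally, set $m_L=V_L/h$, $\overline m_L(w)=\sup_ym_L(w,y)$ and $\underline m_L(w)=\inf_ym_L(w,y)$.

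**Lemma A.1.** *Let $L<\infty$ and $0<w\le v$. Then*

$$C^{-1}F(w)\le V_L(w,y)\le CF(w+L).\tag{A-6}$$

*Every admissible strategy satisfies*

$$\mathbb E\left[e^{-\delta\tau_v}h(v,Y_{\tau_v})\right]\le h(w,y),\qquad\mathbb E\int_0^\infty e^{-\delta t}W_t^{\gamma-1}c_t\,dt\le Cw^\gamma,\tag{A-7}$$

$$\mathbb E\int_0^{\tau_v}e^{-\delta t}f(c_t,W_t)\,dt\le CF(v).\tag{A-8}$$

*The first inequality in (A-7) is an equality for $\hat W$. Moreover,*

$$\overline m_L(w)\le\overline m_L(v)+CF(v)w^{-\gamma},\qquad\text{and}\qquad\underline m_L(w)\ge\underline m_L(v)\ \text{ if }v\le\ell L.\tag{A-9}$$

**Proof:** For the lower bound in (A-6), hold no stock and consume at rate $w/2$ for one unit of time. For the upper bound, combine $\mathbb E[W_t+\int_0^tc_s\,ds]\le w+CLt$ with (A-1) at the level $w+L$.

Both parts of (A-7) follow from (A-4) and (A-5), first up to time $T$ and then letting $T\to\infty$. For $\hat W$, the left side of the first inequality equals $h(w,y)\lim_TQ(\hat\tau_v\le T)$, which is $h(w,y)$ by (A-2).

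Before $\tau_v$ we have $W^{\gamma-1}\ge v^{\gamma-1}$. Hence $\mathbb E\int_0^{\tau_v}e^{-\delta t}c_t\,dt\le Cv$, and (A-1) gives (A-8).

For the first part of (A-9), apply (4) at $\tau_v$ and use (A-7) and (A-8). For the second, apply (4) to the strategy that follows $\hat W$ until $\hat\tau_v$. It respects the capacity when $v\le\ell L$. □

**Proof of Proposition 2.**

**Step 1 (upper bound).** Take an admissible strategy from $w=1$. For $1\le k\le k_L$, define a measure on $[0,\infty)\times\Omega$ by

$$d\lambda_k=e^{-\delta t}\,\mathbf 1\{\tau_{e^{k-1}}\le t<\tau_{e^k}\}\,dt\,dP .$$

On this time interval $W\le e^k$. By (A-7), there is a constant $C_1$ such that $\lambda_k$ has mass at most $C_1e^{-\gamma k}$ and the numbers

$$s_k=C_1^{-1}e^{(\gamma-1)k}\int c\,d\lambda_k$$

sum to at most one. Add an atom on which $c=0$, so that the mass becomes exactly $C_1e^{-\gamma k}$. Since $f\ge0$, Jensen's inequality gives

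$$\int f(c,W)\,d\lambda_k\le C_1e^{-\gamma k}f(s_ke^k,e^k).$$

The utility collected before $\tau_{e^{k_L}}$ is therefore at most $C_1N(L)$. By (A-6) and (A-7), the expected discounted continuation value is at most $Ce^{-\gamma k_L}F(e^{k_L})\le CN(L)$. Now apply (4).

**Step 2 (lower bound).** Let $(s_k)$ attain $N(L)$. Let $I_k$ be the time interval that starts at $\hat\tau_{e^k}$ and ends after one unit of time, or earlier if $\hat W$ leaves $(e^{k-1},e^{k+1})$. These intervals are disjoint. Since $\log\hat W$ has bounded coefficients, the equality in (A-7) yields

$$\mathbb E\int_{I_k}e^{-\delta t}dt\ge C^{-1}\,\mathbb E\,e^{-\delta\hat\tau_{e^k}}\ge C^{-1}e^{-\gamma k}.$$

Hold $X=\hat\pi W$ until $\hat\tau_{e^{k_L+1}}$ and no stock afterwards. Consume $s_k\hat W/2$ on $I_k$ for $0\le k\le k_L$, and nothing otherwise. While stock is held, (A-3) gives $Z=1-\int c/\hat W\,dt\in[1/2,1]$. By (A-1), $f(c,W)\ge f(s_ke^k,e^k)/(2e)$ on $I_k$. Thus $J\ge C^{-1}N(L)$.

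This strategy has $\|X\|\le eL/\ell$. Multiplying $(X,c)$ by $\ell/e$ makes it admissible for $L$ and retains at least the fraction $\ell/e$ of its utility.

**Step 3 (removing the cap).** Let $(X,c)$ be admissible from $w$ without a cap. Starting from $w+\varepsilon$, use $(X\mathbf 1_{\{\|X\|\le L\}},c)$ until the omitted trading gains first have absolute value $\varepsilon$. Do nothing afterwards. Up to that time the new wealth is at least $W$, and that time tends to infinity in probability as $L\to\infty$. Fatou's lemma gives $\lim_LV_L(w+\varepsilon,y)\ge J(X,c)$. By concavity, $V_L(w,y)\ge\frac w{w+\varepsilon}V_L(w+\varepsilon,y)$. Let $\varepsilon\to0$. □

Two more lemmas are needed for Proposition 3. The first is a Harnack inequality.

**Lemma A.2.** *For all $w>0$ and $L<\infty$, $\overline m_L(w)\le C\,\underline m_L(w)$.*

**Proof:** Write $\overline V(w)$ and $\underline V(w)$ for the supremum and infimum of $V_L(w,\cdot)$. Doing nothing for one unit of time, and using the two-sided density bounds, gives

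$$\sup_y\mathbb E_yV_L(v,Y_1)\le C\int_{\mathbb T}V_L(v,z)\,dz\le C\,\underline V(v).\tag{A-10}$$

Let $q=(1+\gamma)/2$. By Itô's formula, $e^{-Ct}W_t^q$ is a supermartingale for every strategy. Hence $P(\tau_{Kw}\le1)\le CK^{-q}$ for $K>1$.

Fix $w_0>0$ and let $M=\sup_{w\ge w_0}\overline V(w)/\underline V(w)$. By (A-6), $\overline V(w)/\underline V(w)\le C(1+L/w)$. So $M$ is finite, and the ratio is at most $CK$ when $Kw>\ell L$.

Now let $w\ge w_0$ and $Kw\le\ell L$. Apply (4) at $\tau_{Kw}\wedge1$. By (A-8), (A-10) and (A-6),

$$\overline V(w)\le CF(Kw)+C\underline V(Kw)+CK^{-q}\,\overline V(Kw)\le C(1+K^{-q}M)\,\underline V(Kw).$$

By (A-9), $\underline V(Kw)\le CK^\gamma\underline V(w)$. Combining the two ranges of $w$ gives

$$M\le CK+CK^{\gamma-q}M.$$

Choose $K$ with $CK^{\gamma-q}\le1/2$. This bounds $M$ independently of $w_0$, $L$ and $f$. The lemma follows because $\phi$ is bounded above and away from zero. □

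**Lemma A.3.** *There is $\varepsilon_0>0$ such that, for all $w,y,y'$ and all measurable $E\subseteq(0,\infty)\times\mathbb T$,*

$$Q_{w,y'}\big((\hat W_2,Y_2)\in E\big)+Q_{w,y}\big((\hat W_2,Y_2)\notin E\big)\ge\varepsilon_0.$$

**Proof:** First, $\hat\pi\not\equiv0$. Otherwise (5) reads $\mathcal L\phi=\delta\phi$, which fails at a maximum of $\phi$. Let $r(y)$ be the orthogonal projection of $\sigma^\top\hat\pi(y)$ on the kernel of $a(y)$. By the linear independence assumption, $r(y)\ne0$ wherever $\hat\pi(y)\ne0$.

In the equation for $\log\hat W$, replace the term $r^\top d\hat B$ by $|r|\,dB'$, where $B'$ is an independent Brownian motion. This leaves the generator, and hence the law, of $(\hat W,Y)$ unchanged. Given $\hat B$, the variable $\log(\hat W_2/w)$ is now normal with some mean $G$ and variance $\Sigma=\int_0^2|r(Y_t)|^2dt$. We have $\mathbb E^Q|G|\le C$ and $\Sigma\le C$.

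The variable $\int_0^1|r(Y_t)|^2dt$ is bounded, and by the density bounds its mean is bounded away from zero uniformly in $y$. The Markov property at time 1 then gives an $\varepsilon>0$ such that

$$Q_{w,y}(\Sigma\ge\varepsilon,\ Y_2\in dz)\ge\varepsilon\,dz\qquad\text{for all }y.$$

We can therefore couple the triples $(G,\Sigma,Y_2)$ started from $y$ and $y'$ so that, with probability at least $\varepsilon$, the terminal factors agree and both variances are at least $\varepsilon$. By Markov's inequality, with probability at least $\varepsilon/2$ this holds and both means are also at most $C/\varepsilon$ in absolute value. Two normal laws with such parameters can be coupled to agree with probability bounded away from zero. So the two copies of $(\hat W_2,Y_2)$ agree with probability at least some $\varepsilon_0>0$, which proves the claim. □

**Proof of Proposition 3.**

**Step 1 (two monotone limits).** By Proposition 2, $\underline m_L(1)\to\infty$. Put $g_L=m_L/\underline m_L(1)$. Part (a) will follow once we show that $g_L\to1$ locally uniformly.

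Since $V_L$ is nondecreasing and $V_L/w$ is nonincreasing in $w$,

$$g_L(w',y)\le e^{|\log(w'/w)|}g_L(w,y).\tag{A-11}$$

By Lemma A.2 and the Arzelà–Ascoli theorem, every sequence of capacities tending to infinity has a subsequence along which $\sup_yg_L\to\overline g$ and $\inf_yg_L\to\underline g$ locally uniformly on $(0,\infty)$. We work along this subsequence.

By (A-9), $\overline g$ is nondecreasing and $\underline g$ is nonincreasing. Also $\underline g\le\overline g\le C\underline g$ and $\underline g(1)=1$. The limits $\underline A=\underline g(\infty)$ and $\overline A=\overline g(\infty)$ therefore satisfy

$$0<\underline A\le\underline g\le\overline g\le\overline A<\infty.$$

It suffices to prove $\underline A=\overline A$. Suppose not, and put

$$A=\tfrac12(\underline A+\overline A),\qquad E_L=\{(v,z):g_L(v,z)\ge A\}.$$

Fix $w$. Choose $y_L$ and $y_L'$ with $g_L(w,y_L)\to\overline g(w)$ and $g_L(w,y'_L)\to\underline g(w)$. For $K>2$, let $\Omega_K$ be the event that $\hat W$ stays in $(2w/K,Kw/2)$ during $[0,2]$. As $K\to\infty$, $Q(\Omega_K)\to1$ uniformly in the initial state.

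**Step 2 (starting near the infimum).** From $(w,y'_L)$, follow $\hat W$ until $\tau=\hat\tau_{Kw}\wedge2$. This is admissible for large $L$, so (4) and (A-5) give

$$g_L(w,y'_L)\ge\mathbb E^Qg_L(\hat W_\tau,Y_\tau).$$

By (A-9), $g_L\ge\underline A-o(1)$ uniformly on $(0,Kw]\times\mathbb T$. On $\Omega_K\cap\{(\hat W_2,Y_2)\in E_L\}$ the integrand is at least $A$. Letting $L\to\infty$ and then $K\to\infty$, we obtain

$$\limsup_LQ_{w,y'_L}\big((\hat W_2,Y_2)\in E_L\big)\le\frac{\underline g(w)-\underline A}{A-\underline A}.\tag{A-12}$$

**Step 3 (starting near the supremum).** From $(w,y_L)$, take a strategy with $J\ge V_L(w,y_L)-1$. Let $\tau$ be the exit time of $W$ from $(w/K,Kw)$, capped at 2. By (4), (A-8) and (A-5),

$$\overline g(w)\le\mathbb E^Q\left[Z_\tau^\gamma g_L(W_\tau,Y_\tau)\right]+o(1).$$

Let $\Psi(z)=1+\gamma(z-1)-z^\gamma$. This function is convex and nonnegative, and it vanishes only at $z=1$. By (A-4), $\mathbb E^QZ_\tau^\gamma\le1-\mathbb E^Q\Psi(Z_\tau)$. Also $g_L(W_\tau,Y_\tau)\le\overline A+o(1)$ uniformly. Hence

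$$\mathbb E^Q\left[\overline A\,\Psi(Z_\tau)+Z_\tau^\gamma\big(\overline A-g_L(W_\tau,Y_\tau)\big)^+\right]\le\overline A-\overline g(w)+o(1).\tag{A-13}$$

Choose $\varepsilon\in(0,\log2)$ with $e^\varepsilon A<\overline A$. Consider the event $\Omega_K\cap\{(\hat W_2,Y_2)\notin E_L\}$.

*Case 1: $|\log Z_\tau|\ge\varepsilon$.* The integrand in (A-13) is at least $\overline A\min\{\Psi(e^\varepsilon),\Psi(e^{-\varepsilon})\}$.

*Case 2: $|\log Z_\tau|<\varepsilon$.* Then $W_\tau=Z_\tau\hat W_\tau$ lies in $(w/K,Kw)$, so $\tau=2$. By (A-11), $g_L(W_2,Y_2)\le e^\varepsilon A$. The integrand is at least $e^{-\varepsilon}(\overline A-e^\varepsilon A)$.

In both cases the integrand is at least a constant $c_0>0$ that does not depend on $w$, $K$ or $L$. Letting $L\to\infty$ and then $K\to\infty$ gives

$$\limsup_LQ_{w,y_L}\big((\hat W_2,Y_2)\notin E_L\big)\le\frac{\overline A-\overline g(w)}{c_0}.\tag{A-14}$$

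**Step 4 (proof of (a)).** As $w\to\infty$, the right sides of (A-12) and (A-14) tend to zero. This contradicts Lemma A.3. So $\underline A=\overline A=1$ for every subsequential limit, and (a) follows.

**Step 5 (proof of (b)).** Use the notation of (A-3) for the strategy $(X^L,c^L)$. Let $\tau$ be the exit time of $W^L$ from $(w/K,Kw)$, capped at $T$. By (4), (A-8), (A-5) and part (a),

$$1-o(1)=\frac{J(X^L,c^L)}{V_L(w,y)}\le o(1)+(1+o(1))\,\mathbb E^QZ_\tau^\gamma .$$

Then (A-4) gives $\mathbb E^Q\int_0^\tau Z^\gamma\Delta\,dt\to0$. On $[0,\tau]$ we have $Z\ge w/(K\max_{t\le T}\hat W_t)$, a positive random variable that does not depend on $L$. So $\int_0^\tau\Delta\,dt\to0$ in $Q$-probability.

In particular, the integrals of $\xi$, $|\pi^\top\zeta|$ and $|\eta|^2$ over $[0,\tau]$ tend to zero in probability. By (A-3), so does $\sup_{t\le\tau}|\log Z_t|$. It follows that $\limsup_LQ(\tau<T)$ is at most the probability that $\hat W$ leaves $(2w/K,Kw/2)$ by time $T$. This tends to zero as $K\to\infty$. Since $\sigma\sigma^\top$ is uniformly positive definite and $Q$ is equivalent to $P$ on $\mathcal F_T$, part (b) follows. □

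**Proof of Proposition 4.**

**Step 1 (the case $p>\gamma$).** Scaling gives $V_L(w,y)=L^pV_1(w/L,y)$, so

$$L^{\gamma-p}\,\underline m_L(1)=\underline m_1(1/L).$$

By (A-9), the right side is nondecreasing in $L$ for $L\ge1/\ell$. By Proposition 2 and (6), it lies between two positive constants. It therefore has a limit $K_*\in(0,\infty)$. The proof of Proposition 3 shows that $m_L(w,y)/\underline m_L(1)\to1$, which gives (a).

For the remaining steps let $p=\gamma$, and put

$$\Phi(T)=\beta\langle\phi^{-1}\rangle T+\alpha\big(\langle\phi^{-1/R}\rangle T\big)^R.$$

By the definition of $Q$,

$$\mathbb E\int_0^Te^{-\delta t}f(c_t,W_t)\,dt=\frac{h(w,y)}\gamma\,\mathbb E^Q\int_0^T\frac{\alpha(c_t/\hat W_t)^\gamma+\beta Z_t^\gamma}{\phi(Y_t)}\,dt.\tag{A-15}$$

**Step 2 (utility before time $T$).** By Hölder's inequality and (A-4),

$$\mathbb E^Q\int_0^T(c/\hat W)^\gamma\phi^{-1}dt\le\left(\mathbb E^Q\int_0^T\phi^{-1/R}dt\right)^R=(1+o(1))\big(\langle\phi^{-1/R}\rangle T\big)^R.$$

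For the wealth term, let $\chi$ solve $\hat{\mathcal L}\chi=\langle\phi^{-1}\rangle-\phi^{-1}$. Choose the additive constant so that $\min\chi=\sqrt T$. By (A-3), the $Q$-drift of $Z^\gamma\chi(Y)$ is at most

$$Z^\gamma\left[\hat{\mathcal L}\chi+\gamma\eta^\top a^\top\nabla\chi-\tfrac{\gamma R}2|\eta|^2\chi\right]\le Z^\gamma\left[\langle\phi^{-1}\rangle-\phi^{-1}+\frac C{\sqrt T}\right].$$

Since $Z^\gamma\chi\ge0$ and $\mathbb E^QZ_t^\gamma\le1$, localization gives, for $T\ge1$,

$$\mathbb E^Q\int_0^TZ^\gamma\phi^{-1}dt\le\langle\phi^{-1}\rangle T+C\sqrt T.$$

So (A-15) is at most $(1+o(1))\,h(w,y)\Phi(T)/\gamma$ as $T\to\infty$, uniformly over strategies.

**Step 3 (utility after time $T$).** Fix $\varepsilon\in(0,1)$ and take $T=(1+\varepsilon)T_L$. For $v\ge1$, scaling gives $V_L(v,z)=v^\gamma V_{L/v}(1,z)\le v^\gamma V_L(1,z)$. With Proposition 2 and (6), this shows that $V_L(v,z)\le C\Phi(T_L)(1+v^\gamma)$ for all $v$ and all large $L$. Hence

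$$\mathbb E\left[e^{-\delta T}V_L(W_T,Y_T)\right]\le C\Phi(T_L)\left(e^{-\delta T}+w^\gamma\,\mathbb E^QZ_T^\gamma\right).$$

The capacity constraint implies $\mathbb E^QW_T\le w+CLT$. Split according to whether $\hat W_T\ge L^{1+\varepsilon/2}$. Use Jensen's inequality on this event, and Hölder's inequality with (A-4) on its complement. This gives

$$\mathbb E^QZ_T^\gamma\le\left(\frac{w+CLT}{L^{1+\varepsilon/2}}\right)^\gamma+Q\big(\hat W_T<L^{1+\varepsilon/2}\big)^R.$$

By (A-2), the right side tends to zero. Applying (4) at $T$ and using Step 2, we obtain

$$\limsup_L\frac{\gamma V_L(w,y)}{h(w,y)\Phi(T_L)}\le1+\varepsilon.$$

**Step 4 (lower bound).** Now take $T=(1-\varepsilon)T_L$ and $\tau=T\wedge\hat\tau_{\ell L}$. By (A-2), $t^{-1}\max_{s\le t}\log\hat W_s\to\nu$ almost surely under $Q$, so $Q(\tau=T)\to1$. Hold $X=\hat\pi W$ until $\tau$, and do nothing afterwards. This respects the capacity because $W\le\hat W$ on $[0,\tau]$.

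*Case 1: $\beta>0$.* Consume nothing. The $Q$-expectation in (A-15) is at least

$$\beta\,\mathbb E^Q\int_0^\tau\phi^{-1}dt\sim\beta\langle\phi^{-1}\rangle T\sim\Phi(T).$$

*Case 2: $\beta=0$.* Put $I=\langle\phi^{-1/R}\rangle T$. Consume $c=\hat W\phi(Y)^{-1/R}/I$ until $\tau$, or until $Z=1-\int c/\hat W\,dt$ reaches zero. Since $1+\gamma/R=1/R$, the $Q$-expectation in (A-15) equals

$$\alpha I^{-\gamma}\,\mathbb E^Q\min\left\{I,\int_0^\tau\phi^{-1/R}dt\right\}\sim\alpha I^R=\Phi(T).$$

In both cases the lower limit of the ratio in Step 3 is at least $1-\varepsilon$. Letting $\varepsilon\to0$ proves (b). □

**Proof of Corollary 1.** If $p\ge\gamma$, the minimum in (2) is $\hat\pi$, and Proposition 3 applies.

If $p<\gamma$, the minimum is $\pi_M=\mu/(R\sigma^2)$. By Proposition 2 of Tian and Zhu (2020), $V_\infty(w)=Aw^p/p$ for some $A>0$. This function solves the unconstrained HJB equation, with maximizers $\pi_M$ and $\xi_M=(\alpha/A)^{1/R}$. Take $\tau$ as in Step 5 of the proof of Proposition 3. By (4), the inequality $V_L\le V_\infty$ and Itô's formula,

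$$V_\infty(w)-J(X^L,c^L)\ge\mathbb E\int_0^\tau e^{-\delta t}W^p\left[\tfrac12AR\sigma^2(\pi-\pi_M)^2+j(\xi)\right]dt,$$

where $j(\xi)=A(\xi-\xi_M)-\frac\alpha p(\xi^p-\xi_M^p)$. The left side tends to zero because $V_L\uparrow V_\infty$.

The function $j$ is convex and nonnegative, and it vanishes only at $\xi_M$. Hence $|\xi-\xi_M|\le\varepsilon+C_\varepsilon j(\xi)$ for every $\varepsilon>0$ and a suitable $C_\varepsilon$. So $\int_0^\tau[(\pi-\pi_M)^2+|\xi-\xi_M|]\,dt\to0$ in probability. The stopping time is removed as in that step, with Merton's wealth process in place of $\hat W$. □

## Appendix B. The Ergodic Equation

The solvability of (5) follows from the classical vanishing discount method; see, for instance, Bensoussan and Frehse (1992). We include the argument for completeness. Constants in this appendix may depend on $q$.

With $\psi=\log\phi$, equation (5) becomes $\mathcal L\psi+H_1(y,\nabla\psi)=\Lambda$, where

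$$H_s(y,z)=\tfrac12|a^\top z|^2+sq\max_{\pi\in\Gamma}\left\{\pi^\top(\mu+\sigma a^\top z)-\tfrac{1-q}2|\sigma^\top\pi|^2\right\},\qquad0\le s\le1.$$

The function $H_s$ has locally Lipschitz first derivatives. It satisfies $C^{-1}|z|^2\le H_s\le C(1+|z|^2)$ and $|\nabla_yH_s|\le C(1+|z|^2)$.

For $\varepsilon\in(0,1]$, consider $\mathcal L\psi+H_s(y,\nabla\psi)=\varepsilon\psi$. A classical solution is $C^3$ by elliptic regularity, and the maximum principle gives $|\varepsilon\psi|\le C$. Differentiate the equation and multiply by $\nabla\psi$. At a maximum point of $|\nabla\psi|^2$ this gives

$$|D^2\psi|^2\le C(1+|\nabla\psi|^3).$$

The equation itself gives $|\nabla\psi|^2\le C(1+|D^2\psi|)$. Together these bound $\nabla\psi$ uniformly in $s$ and $\varepsilon$. Elliptic estimates then bound $\psi-\psi(0)$ in $C^{2,1/2}$.

At $s=0$ the solution is $\psi=0$, and the linearized operator is invertible because $\varepsilon>0$. The continuity method therefore gives a solution at $s=1$. Letting $\varepsilon\to0$ along a subsequence, the pair $(\psi-\psi(0),\varepsilon\psi(0))$ converges to a solution $(\log\phi_q,\Lambda(q))$.

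The process $e^{-\Lambda(q)t}W_t^q\phi_q(Y_t)$ is a supermartingale for every strategy without a cap. It is a martingale for the maximizing weights with no consumption. Hence

$$\Lambda(q)=\lim_{T\to\infty}\frac1T\log\sup\mathbb EW_T^q,\tag{B-1}$$

which also shows that $\Lambda(q)$ is unique.

**Proof of Proposition 1.** By (B-1) and Hölder's inequality, $\Lambda$ is convex on $(0,1)$. Holding only the bond, and applying Itô's formula to $W^q$ for a general strategy, we get

$$0\le\Lambda(q)\le\frac{q}{2(1-q)}\max_y\mu^\top(\sigma\sigma^\top)^{-1}\mu.$$

So $\Lambda$ is continuous, $\Lambda(0+)=0$, and $\Lambda$ takes the value $\delta$ at most once.

Suppose Assumption B fails. Then $\Lambda(p)<\delta$ for every $p\in(0,1)$. For the utility (3) and $A\ge1$,

$$\sup_{c\ge0}\left\{f(c,w)-cApw^{p-1}\phi_p(y)\right\}\le C'w^p,$$

with $C'$ independent of $A$. If $A(\delta-\Lambda(p))\min\phi_p\ge C'$, then $Ae^{-\delta t}W_t^p\phi_p(Y_t)$ plus the accumulated discounted utility is a nonnegative supermartingale. Hence $V_\infty<\infty$. Conversely, under Assumption B, Proposition 2 and (6) show that (3) is ill-posed at $p=\gamma$.

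Finally, suppose $\pi_0^\top\mu\ge\mu_0>0$ everywhere. The constant weights $s\pi_0$, for $s\ge0$, give

$$\Lambda(q)\ge q\sup_{s\ge0}\left\{s\mu_0-\tfrac{1-q}2s^2\max_y|\sigma^\top\pi_0|^2\right\}.$$

The right side tends to infinity as $q\uparrow1$, so $\Lambda$ takes every positive value. □
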